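# How Often Does Solvability Fail in Infinite Horizon Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider deterministic, discounted, nonstationary problems with bounded costs and at most $W$ states per period. We show that all but $W-1$ decisions of any optimal plan have a forecast horizon, and that this bound is sharp. If costs are integers, the fraction of suboptimal decisions made by a rolling horizon procedure with window $h$ tends to zero uniformly over forecasts. For an algebraic discount factor $\alpha$ and a sufficiently large cost bound, the worst-case fraction is asymptotic to $(W-1)\ln M/(h\ln(1/\alpha))$, where $M$ is the Mahler measure of $\alpha$. In that setting, no procedure with the same window is better by more than an absolute constant factor as $h\to\infty$. In the same setting, the worst-case number of suboptimal decisions in an $N$-period solution is bounded, of order $\log^*N$, or of order $\log N$, according as $1/\alpha$ is a Pisot number, a Salem number, or neither. We apply the upper bounds to equipment replacement and production planning.

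## 1 Introduction

A firm with no closing date must act on a finite forecast. It can be sure that today's decision is optimal when that decision has a *forecast horizon*, a period beyond which the data cannot affect its optimality. Such a period need not exist. Lortz, Dolinskaya, Ghate and Smith [15] explain when it does: under their structural assumptions, the first decision can be found from finitely many data exactly when the optimal solutions *coalesce*. They suggest applying this recursively to obtain one decision after another. But each step poses a new problem, and the new problem may fail to coalesce. We ask how often this can happen over the life of the firm.

It can happen only finitely often. With bounded costs and at most $W$ states per period, at most $W-1$ decisions of an optimal plan lack a forecast horizon. No uniqueness, monotonicity or reachability condition is required.

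The remaining horizons may be very long, so we next limit the planner to a window of $h$ periods and count the decisions that are not exactly optimal. With real costs, every procedure can be made to err in a fixed fraction of periods, whatever the window. With bounded integer costs, the error frequency of the rolling horizon procedure tends to zero uniformly over forecasts, at a rate set by the arithmetic of the discount factor. For $\alpha=p/q$ in lowest terms and a large enough cost bound, the worst-case frequency is asymptotic to
$$\frac{(W-1)\ln q}{h\ln(q/p)}.$$
Under the same conditions, with $p>1$, end of study effects spoil $(1+o(1))(W-1)\ln N/\ln(\ln q/\ln p)$ decisions of an $N$-period solution in the worst case.

### 1.1 Related Work

The forecast horizon literature, surveyed in [7], is mainly concerned with the first decision. Bean and Smith [3] and Bès and Sethi [4] obtain horizons from uniqueness, and [15] replaces uniqueness by coalescence. Horizons can be bounded for stationary data [16, 17] and for lot sizing with constant initial demand [8]. Federgruen and Tzur [9] observe numerically that they tend to be short in lot sizing. For nonstationary data, rolling horizon guarantees such as those of Alden and Smith [2] bound the error in cost. We know of no earlier bound on the *number* of ill-posed or suboptimal decisions along a plan for general nonstationary data.

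Several of our tools have precedents. Counting paths against the width of a layered graph recalls the rank argument of Kupferman and Vardi [14]. Tseng [17] uses denominators to separate optimal from suboptimal actions in stationary problems. Mahler measures appear in bounds on Blackwell thresholds [12], and the arithmetic of the discount factor governs determinization of discounted-sum automata [5]. The estimates we need for polynomials with bounded coefficients belong to the theory of Bernoulli convolutions [6, 10, 11, 13], and we claim no novelty for them.

### 1.2 Paper Outline

Section 2 gives the model and an example. Section 3 bounds the number of decisions without a forecast horizon. Section 4 counts the errors of procedures with finite forecasts. Section 5 treats applications and Section 6 concludes. The Appendix proves the polynomial estimates.

## 2 Notation and Problem Statement

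We follow [15]. A *forecast* $\phi=(\phi_1,\phi_2,\ldots)$ belongs to a class $\Phi$, and $\Phi(\phi^N)$ is the set of forecasts in $\Phi$ that agree with $\phi$ through period $N$. The data through period $n$ determine the feasible decisions, their costs and the deterministic transitions of period $n$. Costs are discounted by $\alpha\in(0,1)$.

A *plan* is a feasible decision sequence $x=(x_1,x_2,\ldots)$ from the initial state. We write $s_n$ for its state in period $n$. The *residual problem* at $(n,s)$ is to minimize cost from state $s$ in period $n$. Its value under $\phi$, discounted to period $n$, is $V_n(s)$.

**Definition 2.1.** The decision $x_n$ is **correct** for a forecast if it begins an optimal solution of the residual problem at $(n,s_n)$ under that forecast. It is **wrong** if it is not correct for $\phi$. It is **settled at** $N\ge n$ if it is correct for every $\theta\in\Phi(\phi^N)$, and we then call $N$ a **forecast horizon** for $x_n$.

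A wrong decision is never settled. A residual problem is *well-posed*, in the sense of [15], exactly when one of its first decisions has a forecast horizon.

**Definition 2.2.** A plan is an **$h$-rolling plan** if each $x_n$ is correct for some forecast in $\Phi(\phi^{n+h-1})$. It is an **$N$-period plan** if it is optimal for some forecast in $\Phi(\phi^N)$.

Thus the planner may extrapolate the known data in any way that $\Phi$ allows. Plain truncation is extrapolation by zero costs. An optimal plan is a plan of both kinds.

### 2.1 Key Assumptions

Fix an integer $W\ge2$ and a bound $B>0$. The following hold throughout.

**Assumption 2.1.** *Every forecast in $\Phi$ has at most $W$ feasible states per period, each with a finite nonempty set of decisions.*

**Assumption 2.2.** *All undiscounted one-period costs lie in $[0,B]$.*

Optimal solutions exist, and residual values lie in $[0,U]$, where $U=B/(1-\alpha)$. We call $\phi$ *integral* if all its costs are integers, and then take $B$ to be an integer.

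### 2.2 An Equipment Replacement Example

A machine bought in period $n$ and kept for $y\in\{1,\ldots,L\}$ periods costs $c_n(y)$, where $L\ge2$. The state is the remaining scheduled life, so $W=L$. Let $\Phi$ allow all costs in $\{0,1\}$. Define $\phi$ by $c_n(L)=0$ for all $n$, $c_n(L-1)=0$ for $n\le(L-1)^2$, and $c_n(y)=1$ otherwise.

The optimal plans are those of cost zero. They choose freely between lives $L-1$ and $L$ at the first $L-1$ purchases and use life $L$ afterwards. If the shorter life is chosen $i$ times, the later purchases fall in periods congruent to $1-i$ modulo $L$.

At each of the first $L-1$ purchases, either choice rules out a residue class that the other choice leaves available. Given $N\ge(L-1)^2$, alter $\phi$ after period $N$ so that only purchases of life $L$ in that class are free. The first choice is then no longer correct. Hence *every* optimal plan meets $W-1$ residual problems that are not well-posed.

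## 3 Well-Posedness along an Optimal Plan

We now show that this example is the worst possible. Suppose decisions in periods $n,\ldots,m$ lead from $s$ to $s'$ at cost $C$, discounted to period $n$. Their *loss* under $\phi$ is
$$C+\alpha^{m+1-n}V_{m+1}(s')-V_n(s).$$
This is the discounted sum of the one-period losses, each of which is nonnegative.

**Lemma 3.1.** *Let $n\le N$, and let $y$ be optimal from $(n,s)$ for some $\theta\in\Phi(\phi^N)$. Then the decisions of $y$ in periods $n,\ldots,N$ have loss at most $2U\alpha^{N+1-n}$.*

*Proof.* Let $C$ and $C^*$ be the costs over these periods of $y$ and of a $\phi$-optimal solution. They are the same under $\theta$ and $\phi$. Optimality for $\theta$ gives $C\le C^*+U\alpha^{N+1-n}$. Also $C^*\le V_n(s)$ and $V_{N+1}\le U$. $\square$

The next lemma turns $W$ unsettled decisions into a near tie that is not a tie.

**Lemma 3.2.** *Let $x$ be a plan whose decisions in periods $n_1<\cdots<n_W\le N$ are not settled at $N$. Suppose its loss over periods $n_1,\ldots,n_W$ is at most $\Delta$. Then there are two feasible decision sequences from $s_{n_1}$ over these periods whose costs, discounted to $n_1$, differ by an amount $\delta$ with*
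$$0<\delta\le\Delta+2U\alpha^{N+1-n_1}.\tag{1}$$

*Proof.* For each $i$, choose $\theta_i\in\Phi(\phi^N)$ for which $x_{n_i}$ is not correct, and a $\theta_i$-optimal solution $y^i$ from $(n_i,s_{n_i})$. Let $\pi_i$ follow $x$ from period $n_1$ through $n_i-1$ and then follow $y^i$ through period $n_W$. Let $\pi_{W+1}$ follow $x$ throughout. These sequences are feasible for $\phi$. By Lemma 3.1, each has loss at most the right side of (1).

There are $W+1$ sequences and at most $W$ states in period $n_W+1$. Hence some $\pi_i$ and $\pi_j$ with $i<j$ end in the same state. They agree before period $n_i$, and $\pi_j$ takes the decision $x_{n_i}$.

If $\pi_j$ cost no more than $\pi_i$, substituting its part from period $n_i$ into $y^i$ would give a $\theta_i$-optimal solution beginning with $x_{n_i}$. So $\pi_j$ costs strictly more. Since the two have the same endpoints, the difference of their costs equals the difference of their losses, and (1) follows. $\square$

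**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, at most $W-1$ decisions of any optimal plan have no forecast horizon. This bound is sharp.*

*Proof.* Suppose the decisions in periods $n_1<\cdots<n_W$ have none. Lemma 3.2 applies with $\Delta=0$ for every $N\ge n_W$. Thus $\delta$ takes arbitrarily small positive values. But it lies in a finite set independent of $N$, a contradiction. Section 2.2 shows sharpness. $\square$

In particular, if the hypotheses of [15, Theorem 4.1] hold for the residual problems along an optimal plan, all but $W-1$ of these problems are coalescent and solvable.

**Remark 3.1.** Deterministic transitions are essential. Take two states and two actions, where action $a$ moves the system to state $a$ with probability $1/2$ and otherwise leaves it in place. Let all costs be zero. A unit charge on state $a$ in any one future period makes action $1-a$ uniquely optimal in all earlier periods. If $\Phi$ allows such charges, no decision ever has a forecast horizon.

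## 4 Solution Procedures with Finite Forecasts

For integral $\phi$, the number $\delta$ in (1) is the value at $\alpha$ of an integer polynomial. Its degree is at most $n_W-n_1$, and its *height*, the largest absolute value of a coefficient, is at most $B$. We therefore define
$$k_B(\epsilon)=\min\{\deg P:\ P\in\mathbb Z[z]\text{ has height at most }B,\ 0<P(\alpha)\le\epsilon\}$$
and put $D=4B/(1-\alpha)^2$. The monomial $z^h$ shows that $k_B(D\alpha^h)\le k_B(\alpha^h)\le h$. There are finitely many such polynomials of each degree, so $k_B(\epsilon)\to\infty$ as $\epsilon\to0$.

If $\alpha$ is algebraic, let $G(z)=a\prod_{i=1}^d(z-\alpha_i)$ be its primitive minimal polynomial in $\mathbb Z[z]$. Set
$$M=|a|\prod_{i=1}^d\max(1,|\alpha_i|),\qquad \kappa=\frac{\ln M}{\ln(1/\alpha)},\qquad b=\Big\lceil d+\tfrac12\|G\|_1\Big\rceil .$$
Here $M$ is the *Mahler measure* of $\alpha$, and $\|G\|_1$ is the sum of the absolute values of the coefficients. For $\alpha=p/q$ in lowest terms, $M=q$.

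Since $M$ is also the Mahler measure of $1/\alpha$, we have $\kappa\ge1$. Equality holds exactly when $1/\alpha$ is an algebraic integer whose other conjugates lie in the closed unit disc. Such a number is a *Pisot number* if none of these lies on the unit circle, and a *Salem number* otherwise. Constants below may depend on $\alpha$, $B$ and $W$.

**Lemma 4.1.**

*(a) If $\alpha$ is algebraic, and $P\in\mathbb Z[z]$ has degree at most $k$, height at most $B$ and $P(\alpha)\neq0$, then $|P(\alpha)|\ge(B(k+1))^{1-d}M^{-k}$.*

*(b) If $\alpha$ is algebraic, then for each $k\ge d$ there is $Q_k\in\mathbb Z[z]$ of degree at most $k$ and height at most $b$ with $0<Q_k(\alpha)\le CM^{-k}$. If $1/\alpha$ is a Salem number, the bound improves to $CM^{-k}k^{-1/2}$.*

*(c) For almost every $\alpha$ there is $c>0$ such that $|P(\alpha)|\ge c^{k+1}$ for every $k$ and every nonzero $P\in\mathbb Z[z]$ of degree at most $k$ and height at most $B$.*

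The proof is in the Appendix. Part (a) gives, for algebraic $\alpha$ and $h\ge1$,
$$k_B(D\alpha^h)\ge h/\kappa-C\ln(h+1).\tag{2}$$

### 4.1 Rolling Horizon Plans

**Theorem 4.2.** *Let $\phi$ be integral and let $x$ be an $h$-rolling plan. In any $k_B(D\alpha^h)$ consecutive periods, all but at most $W-1$ decisions $x_n$ are settled at $n+h-1$, and hence correct. For $\alpha=p/q$,*
$$k_B(D\alpha^h)\ge\frac{h\ln(q/p)-\ln D}{\ln q}.$$

*Proof.* Suppose periods $n_1<\cdots<n_W$ are exceptions, with $n_W-n_1<k_B(D\alpha^h)\le h$. Put $N=n_1+h-1\ge n_W$. None of the $W$ decisions is settled at $N$.

By Lemma 3.1, each decision of $x$ has one-period loss at most $2U\alpha^h$. We may therefore take $\Delta=2U\alpha^h/(1-\alpha)$ in Lemma 3.2. This yields a polynomial of degree at most $n_W-n_1$ and height at most $B$ with $0<P(\alpha)\le D\alpha^h$, contrary to the definition of $k_B$.

The last assertion holds because a positive value at $p/q$ of an integer polynomial of degree $k$ is at least $q^{-k}$. $\square$

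**Remark 4.1.** The planner can recognize these decisions. Let $\ell(s)$ be the least cost from $(n,s_n)$ to state $s$ in period $n+h$. Following Algorithm 4.1 of [15], test whether $x_n$ begins a cheapest path to every $s$ with $\ell(s)<\min\ell+U\alpha^h$.

Every extension of the data has an optimal solution through such a state, so a decision that passes is settled. Conversely, each such $s$ is the only optimal state if it is made free forever and the others cost $B$ per period. So the test is exact for the class of all forecasts satisfying our assumptions, and Theorem 4.2 bounds how often it fails.

For worst-case statements, let $\Phi$ consist of all integral forecasts satisfying Assumptions 2.1 and 2.2. Define
$$E(h)=\sup_{\phi,\,x}\ \limsup_{n\to\infty}\frac{\#\{t\le n: x_t\text{ is wrong}\}}{n},$$
where $x$ ranges over the $h$-rolling plans for $\phi$.

Our constructions use states $0,\ldots,W-1$, called *lanes*. Unless we say otherwise, the system stays in its lane at no cost.

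**Exit blocks.** Let $P_1,\ldots,P_m$ be integer polynomials with $\deg P_j\le k_j$ and $P_j(\alpha)>0$. An exit block starts in lane 0 and has three parts.

1. There are $m$ cycles, the $j$th of length $k_j+W$. In the $i$th of its first $W-1$ periods, one may *exit* from lane 0 to lane $i$. Its other periods correspond to the coefficients $a_0,\ldots,a_{k_j}$ of $P_j$. In them, lane 0 pays $\max(a_t,0)$ and every other lane pays $\max(-a_t,0)$.
2. There are $R$ idle periods.
3. There are $W-1$ closing periods. Lane $i$ pays 1 in the first $i$ of them, and after the last all lanes lead to lane 0.

Each cycle gives the other lanes a positive saving over lane 0. Choose $R$ so large that the discounted closing charges are smaller than each of these savings. Then exiting at once is strictly better than exiting later in the same cycle, in a later cycle, or never. *The plan that stays in lane 0 therefore makes $m(W-1)$ wrong decisions in the block.* Its other decisions are forced.

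**Theorem 4.3.** *Let $B\ge2$. For every $\alpha\in(0,1)$,*
$$\frac{W-1}{k_{B-1}(\alpha^h)+W}\le E(h)\le\frac{W-1}{k_B(D\alpha^h)}.\tag{3}$$
*In particular $E(h)\to0$. Moreover:*

*(a) If $\alpha$ is algebraic and $B>b$, then $E(h)\sim(W-1)\kappa/h$.*

*(b) For almost every $\alpha$, $E(h)=\Theta(1/h)$.*

*(c) For any function $g(h)\to0$, there is a residual set of $\alpha\in(1/2,1)$ for which $E(h)\ge g(h)$ infinitely often.*

*Proof.* The upper bound is Theorem 4.2. For the lower bound, let $P$ attain $k=k_{B-1}(\alpha^h)$. Let $\phi$ repeat an exit block with $P_1=\cdots=P_m=P$. We can take $R\ge h$ independent of $m$, since the last cycle has the least saving.

We claim that staying in lane 0 is an $h$-rolling plan. At an exit period $n$, extrapolate as follows: from period $n+h$ on, no lane changes are possible, lane 0 is free, and the other lanes cost $B$ per period.

Let $e_t$ be the true cost of lane 0 less that of another lane in period $n+t$. Set $e_t=0$ after the last cycle of the current block. Then $|e_t|\le B-1$ and
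$$\sum_{t\ge0}e_t\alpha^t<\frac{P(\alpha)}{1-\alpha}\le\frac{\alpha^h}{1-\alpha}.$$
Under the extrapolation, the saving from exiting now rather than never is
$$\sum_{t<h}e_t\alpha^t-\frac{B\alpha^h}{1-\alpha}<\frac{\alpha^h+(B-1)\alpha^h-B\alpha^h}{1-\alpha}=0 .$$
This proves the claim. The plan errs $m(W-1)$ times in every $m(k+W)+R+W-1$ periods. Letting $m\to\infty$ gives (3).

Part (a) follows from (2) and Lemma 4.1(b). Part (b) follows from Lemma 4.1(c) and $k_{B-1}(\alpha^h)\le h$.

For (c), roots of nonzero polynomials of height 1 are dense in $(1/2,1)$, as one sees by truncating a greedy expansion $1=\sum_{t\ge1}a_t\alpha^t$ with $a_t\in\{0,1\}$. Given such a polynomial $P$ and an integer $j$, choose $h\ge j$ with $g(h)\le(W-1)/(\deg P+W)$. On a punctured neighborhood of each such root we have $0<|P(\alpha)|\le\alpha^h$, and hence $E(h)\ge g(h)$. So for each $j$, the set of $\alpha$ with $E(h)\ge g(h)$ for some $h\ge j$ contains an open dense set. Intersect these sets over $j$. $\square$

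### 4.2 End of Study Effects

For the same class of integral forecasts, let $F(N)$ be the largest possible number of wrong decisions among the first $N$ decisions of an $N$-period plan. Write $\log^*N$ for the number of times the logarithm must be applied to bring $N$ to 1 or below.

We use a theorem of Feng [10], which builds on Akiyama and Komornik [1]. For $\beta>1$, zero is an accumulation point of $\{P(\beta):P\in\mathbb Z[z]\text{ of height at most }B\}$ if and only if $\beta<B+1$ and $\beta$ is not a Pisot number.

**Theorem 4.4.**

*(a) $F$ is bounded if and only if $1/\alpha$ is a Pisot number or $1/\alpha\ge B+1$.*

*(b) If $1/\alpha$ is a Salem number and $B\ge b$, then $F(N)=(W-1)\log^*N+O(1)$.*

*(c) If $1/\alpha$ is algebraic but neither Pisot nor Salem, and $B\ge b$, then*
$$F(N)\sim\frac{(W-1)\ln N}{\ln(\kappa/(\kappa-1))}.$$

*(d) For almost every $\alpha$, $F(N)=O(\log N)$.*

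*Proof. Upper bounds.* Let $n_1<n_2<\cdots\le N$ be the periods in which an $N$-period plan takes a decision not settled at $N$. These include all its wrong decisions. Put $t_i=N+1-n_i$, so the $t_i$ are distinct positive integers. By Lemma 3.1 the plan's loss over periods $n_i,\ldots,N$ is at most $2U\alpha^{t_i}$. Lemma 3.2 therefore gives
$$t_{i+W-1}\le t_i-k_B(D\alpha^{t_i})\tag{4}$$
whenever the left side is defined.

Suppose the condition in (a) holds. For $P$ of degree $k$, the number $\alpha^{-k}P(\alpha)$ is the value at $1/\alpha$ of the reversed polynomial. Feng's theorem then gives $k_B(D\alpha^t)\ge t-C$. By (4), $t_W\le C$, so there are at most $W-1+C$ periods $n_i$.

For algebraic $\alpha$, (2) and (4) give
$$t_{i+W-1}\le(1-1/\kappa)t_i+C\ln(t_i+1).$$
If $\kappa=1$, then $\log^*N+O(1)$ applications bring $t_i$ below a constant. If $\kappa>1$, then $(1+o(1))\ln N/\ln(\kappa/(\kappa-1))$ applications suffice. Each application accounts for $W-1$ periods, which proves the upper bounds in (b) and (c). For almost every $\alpha$, Lemma 4.1(c) gives $t_{i+W-1}\le\gamma t_i+C$ with $\gamma<1$, which proves (d).

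*Lower bounds.* Suppose we have polynomials $P_j$ as in an exit block, of height at most $B$, and integers $u_1>\cdots>u_{m+1}\ge0$ with
$$u_j-u_{j+1}=k_j+W,\qquad \sum_{j=1}^m\alpha^{-u_j}P_j(\alpha)\le1.\tag{5}$$
For $N\ge u_1$, let $\phi$ have $N-u_1$ idle periods followed by the exit block, with $R>u_{m+1}$. Cycle $j$ begins in period $N-u_j+1$. By (5), the total saving from any exit, discounted to period 1, is less than $\alpha^N$.

Staying in lane 0 is thus optimal under the extrapolation that charges the other lanes 1 in period $N+1$ and charges nothing else after period $N$. Hence (5) implies $F(N)\ge m(W-1)$.

If the condition in (a) fails, set $u_{m+1}=0$ and work backwards. Feng's theorem supplies $P_j$ and $k_j$ with $0<\alpha^{-k_j}P_j(\alpha)\le2^{-j}\alpha^{u_{j+1}+W}$. This gives (5) for every $m$, so $F$ is unbounded.

For (b) and (c), start from $u_1=N$. As long as $u_j$ exceeds a large constant $u_0$, take $P_j=Q_{k_j}$ and $u_{j+1}=u_j-k_j-W$, where
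$$k_j=u_j-\Big\lfloor\frac{\ln u_j}{8\ln M}\Big\rfloor\ \text{ in case (b)},\qquad k_j=\Big\lceil\frac{u_j}{\kappa}+\frac{\ln u_j}{2\ln M}\Big\rceil\ \text{ in case (c)}.$$
For large $u_0$ we have $u_{j+1}\ge0$, and Lemma 4.1(b) gives $\alpha^{-u_j}P_j(\alpha)\le u_j^{-1/4}$. The $u_j$ decrease at least geometrically, so (5) holds if $u_0$ is large enough.

In case (b), $u_{j+1}\ge c\ln u_j$ for some $c>0$, so $m\ge\log^*N-O(1)$. In case (c), $u_{j+1}=(1-1/\kappa)u_j-O(\ln u_j)$, so $m\sim\ln N/\ln(\kappa/(\kappa-1))$. $\square$

**Remark 4.2.** For $\alpha=p/q$, the lower bounds are attained by plain truncation once the cost bound is raised to $(2q+1)B$. Our extrapolations amount to a terminal charge of at most $U\le qB$ on lanes other than 0, and a larger charge also keeps the planner in lane 0. Let $v(0)=0$ and $v(s)=qB$ otherwise. Add the nonnegative integer $qB+\alpha v(s')-v(s)$ to the cost of each transition from $s$ to $s'$. Correct decisions are unchanged, and truncating the new costs is equivalent to imposing the terminal charge $v$ on the old ones.

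### 4.3 Arbitrary Procedures

A *procedure with window $h$* is any rule, possibly randomized, whose period $n$ decision uses only the data through period $n+h-1$. Its *error frequency* on $\phi$ is the limit superior of the expected fraction of wrong decisions in the first $n$ periods.

**Theorem 4.5.**

*(a) Let $\alpha$ be algebraic and $B\ge2(W-1)b$. For all sufficiently large $h$, every procedure with window $h$ has error frequency at least $(W-1)\kappa/(24h)$ on some integral forecast.*

*(b) If real costs in $[0,B]$ are allowed, then for every $\alpha$ and $h$, every procedure with window $h$ has error frequency at least $1/9$ on some forecast.*

*Proof.* Put $w=W-1$ and $m=2r-1$, with $r$ chosen below. We build a block of $T$ periods that starts in lane 0 and has $m$ *moving phases* of $w$ cost-free periods each. In each period of an odd phase one may stay or move up one lane. In each period of an even phase one may stay or move down one lane.

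Between phases $j$ and $j+1$ is a *charging phase* with no moves. In it, lane $i$ pays a constant plus $(-1)^{j+1}\epsilon_j i$, discounted to the start of the block. After phase $m$, the system idles until period $T$. In that period lane $i$ pays $w-i$ (sign $+$) or $i$ (sign $-$), and all lanes lead to lane 0. Put $\epsilon_m=\alpha^{T-1}$. We require that:

1. $0<\epsilon_1<\cdots<\epsilon_m$;
2. phase $m$ ends by period $T-h$.

Under sign $+$, the cost-to-go at the end of every moving phase is affine in the lane with negative slope. We check this backwards, discounting to the start of the block. The slope after phase $m$ is $-\epsilon_m$. If the slope after an odd phase is negative, the slope before it is zero, since every lane can reach lane $w$. So the slope after the preceding even phase $j$ is $-\epsilon_j$. Staying is optimal during phase $j$, so the slope after phase $j-1$ is $\epsilon_{j-1}-\epsilon_j<0$.

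Under sign $-$, the slopes are all positive by the symmetric argument. They equal $\epsilon_j$ after each odd phase $j$, and $\epsilon_{j+1}-\epsilon_j$ after each even phase $j$.

Consider an odd phase that takes the planner from lane $i$ to lane $i'$. Under sign $-$, each of the $i'-i$ moves is wrong. Under sign $+$, the highest lane still reachable in the phase falls from $w$ to $i'$, by at most one per period, and each fall is a wrong decision. The counts under the two signs thus sum to at least $w-i$. Similarly, for an even phase begun in lane $i$ they sum to at least $i$.

The first phase therefore contributes $w$. Each even phase together with the next odd phase contributes at least $w$, because the odd phase begins no higher than the even one did. The total is at least $rw$.

By requirement 2, the procedure's moves in the block do not depend on its sign. So one sign causes at least $rw/2$ wrong decisions in expectation. Whether a decision is wrong does not depend on later blocks, since all lanes merge. Concatenating blocks and choosing their signs in turn gives error frequency at least $rw/(2T)$.

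For (b), use charging phases of one period with suitably small real costs, and take $T=mw+m-1+h$. Rescale all costs into $[0,B]$. As $r\to\infty$, $rw/(2T)\to w/(4(w+1))\ge1/8$.

For (a), take $T=3h$ and $r=\lfloor\kappa/4\rfloor+1$, so that $r\ge\kappa/4$ and $m-1\le\kappa/2$. If $n_j$ periods of the block precede charging phase $j$, give that phase $k_j+1$ periods, where
$$k_j=\big\lceil(3h+(m-j)\sqrt h-n_j)/\kappa\big\rceil .$$
In these periods lane $i$ pays $wb+(-1)^{j+1}i\,a_t\in[0,2wb]$, where $a_0,\ldots,a_{k_j}$ are the coefficients of $Q_{k_j}$.

For large $h$, induction gives $n_j\le2h$ and $h/\kappa\le k_j\le3h/\kappa+O(\sqrt h)$. Phase $m$ ends by period $3h/2+O(\sqrt h)$, so requirement 2 holds. Since $\epsilon_j=\alpha^{n_j}Q_{k_j}(\alpha)$, Lemma 4.1(a) and (b) give
$$\log_\alpha\epsilon_j=3h+(m-j)\sqrt h+O(\ln h)\qquad(j<m),$$
so requirement 1 holds. Finally, $rw/(2T)\ge w\kappa/(24h)$. $\square$

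## 5 Applications

### 5.1 Equipment Replacement

In the model of Section 2.2, let the costs $c_n(y)$ be arbitrary numbers in $[0,B]$. Theorem 3.3 applies with $W=L$.

**Corollary 5.1.** *If machines last at most $L$ periods and costs are bounded, then at most $L-1$ purchases in an optimal plan lack a forecast horizon. This bound is attained.*

For integer costs, the upper bounds of Section 4 also apply with $W=L$.

### 5.2 Single-Item Production Planning with Concave Costs

Let $c_n$, $h_n$ and $d_n$ denote the nonnegative production cost, holding cost and integer demand in period $n$. Following [15], suppose that for every forecast in the class, each problem begun with zero inventory has an optimal solution that produces only at zero inventory and returns there at least every $L$ periods. A lot size decision is then the number $y\le L$ of periods to cover. Its cost is
$$e_n(y)=c_n(d_n+\cdots+d_{n+y-1})+\sum_{j=1}^{y-1}\alpha^jh_{n+j}(d_{n+j}+\cdots+d_{n+y-1}),$$
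which we assume to be uniformly bounded over the class.

This is the equipment replacement model with costs $e_n$, and $e_n$ is determined by the data through period $n+L-1$. Horizons and windows therefore lengthen by at most $L-1$. If $\alpha=p/q$ and the original costs are integers, then $q^{L-1}e_n(y)$ is an integer. Theorems 3.3 and 4.2 give the following.

**Corollary 5.2.** *Under these assumptions, at most $L-1$ lot size decisions of an optimal plan of this form lack a forecast horizon, however many inventory levels there are. If also $\alpha=p/q$ and costs are integers, a rolling plan of this form with window $h$ makes wrong lot size decisions in at most a fraction $(1+o(1))(L-1)\ln q/(h\ln(q/p))$ of periods, as $h\to\infty$.*

## 6 Conclusion

With bounded costs and a bounded number of states, a deterministic problem can fail to be well-posed only a bounded number of times along an optimal plan. With integer costs, the same counting argument shows that a long rolling window gives exactly optimal decisions in almost all periods, and the bounds are asymptotically exact for algebraic discount factors and large cost bounds. The constants describe worst cases and can be large: $\kappa\approx21.9$ for $\alpha=9/10$. We have not determined the best constant in Theorem 4.5(a), nor whether another procedure can avoid the slow convergence in Theorem 4.3(c).

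## Appendix: Proof of Lemma 4.1

(a) This is the argument of Garsia [11]. Let $\alpha_1=\alpha$. The number $a^k\prod_iP(\alpha_i)$ is a nonzero integer, being a power of $a$ times the resultant of $G$ and $P$. Now use $|P(\alpha_i)|\le B(k+1)\max(1,|\alpha_i|)^k$ for $i\ge2$.

(b) Identify real polynomials of degree at most $k$ with $\mathbb R^{k+1}$, and let $Z$ be the subspace of multiples of $G$. By Gauss's lemma, $Z\cap\mathbb Z^{k+1}$ has basis $G,zG,\ldots,z^{k-d}G$. The distance from a basis vector to the span of its predecessors is $\|GH\|_2$ for some monic $H$. This is at least $M$ by Landau's inequality, which bounds the Mahler measure of a polynomial by its Euclidean norm. So this lattice has determinant at least $M^{k+1-d}$.

The orthogonal projection $\Gamma$ of $\mathbb Z^{k+1}$ on $Z^\perp$ is a $d$-dimensional lattice with the reciprocal determinant. Hence $\det\Gamma\le M^{-(k+1-d)}$.

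The vector $e=(1,\alpha,\ldots,\alpha^k)$ lies in $Z^\perp$. Extend $u_1=e/\|e\|_2$ to an orthonormal basis $u_1,\ldots,u_d$ of $Z^\perp$, and put $\mu_i=\|u_i\|_\infty\le1$. Minkowski's theorem gives a nonzero $v=\sum_i v_iu_i\in\Gamma$ with
$$|v_1|\le\mu_2\cdots\mu_d\,M^{-(k+1-d)},\qquad |v_i|\le1/\mu_i\quad(i\ge2).$$
Thus $\|v\|_\infty\le d$.

Write $v=P+GH$, with $P$ integral and $H$ real of degree at most $k-d$. Round the coefficients of $H$ to nearest integers, obtaining $H'$, and put $Q=P+GH'$. Then $Q$ is integral with height at most $d+\|G\|_1/2$, and $Q(\alpha)=v(\alpha)=v_1\|e\|_2$. If this value were zero, $G$ would divide $Q$, giving $v\in Z\cap Z^\perp=\{0\}$. Since $\|e\|_2\le(1-\alpha^2)^{-1/2}$, one of $\pm Q$ serves as $Q_k$.

In the Salem case, $G$ has a nonreal root $\zeta$ of modulus 1. The vector $y=(\operatorname{Re}\zeta^t)_{t=0}^k$ lies in $Z^\perp$ and satisfies $\|y\|_\infty=1$, $\|y\|_2^2=k/2+O(1)$ and $\langle y,u_1\rangle=O(1)$. For large $k$, take $u_2$ proportional to $y-\langle y,u_1\rangle u_1$. Then $\mu_2=O(k^{-1/2})$, which gives the improved bound.

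(c) This is a standard argument; compare [13]. Fix $0<\rho<r<1$ and write $P=z^tQ$ with $|Q(0)|\ge1$. Since $|Q(z)|\le B/(1-|z|)$, Jensen's formula bounds the number of zeros $z_i$ of $Q$ in $|z|<r$ by a constant $\nu\ge1$.

Divide $Q$ by the Blaschke product of these zeros for that disc. The quotient has no zeros there, is bounded by $B/(1-r)$, and has modulus at least 1 at the origin. Harnack's inequality bounds its modulus below on $|z|\le\rho$. Hence $|Q(z)|\ge c'\prod_i(|z-z_i|/2)$ on $[0,\rho]$, with $c'>0$ independent of $Q$.

The set of $z\in[0,\rho]$ with $|Q(z)|\le\epsilon$ therefore has measure $O(\epsilon^{1/\nu})$. There are at most $(2B+1)^{k+1}$ choices of $Q$ of degree at most $k$. Take $\epsilon=(2B+2)^{-\nu k}$ and apply the Borel–Cantelli lemma, discarding the algebraic numbers. For almost every $\alpha\in(0,\rho)$, this gives $|Q(\alpha)|\ge c''(2B+2)^{-\nu k}$ for all $k$ and $Q$, with $c''>0$ depending on $\alpha$. Since $|P(\alpha)|\ge\alpha^k|Q(\alpha)|$ and $\rho$ is arbitrary, (c) follows. $\square$
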